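# A Short Proof of the Classification of Steady States in the Multisector "AK Model"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freni, Gozzi and Salvadori classified the price supported steady states of a continuous time multisector AK model with one consumption good. They assume that the input matrix is irreducible and permits nonnegative growth, that the consumption good is one of its own inputs, that idle stocks depreciate at least as fast as employed ones, and that the discount rate exceeds an explicit bound. We prove their theorem in full, under the same assumptions, by averaging prices over time and solving the resulting finite linear system. Two appendices, which the classification does not use, give short proofs of their existence theorem and their necessary conditions for positive initial stocks, under the hypotheses of those results.

**Key words:** AK model, steady states, supporting prices, linear inequalities, Perron–Frobenius theorem.

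## 1 Introduction

In the AK model of Rebelo [13] a single good reproduces itself under constant returns, and technology alone fixes the rate of profit. Freni, Gozzi and Salvadori [4] replace this good with $n$ goods that produce one another, as in von Neumann's model [12], and let only the first be consumed. Their main theorem [4, Theorem 6.11] lists all steady states that can be supported by prices. There are three regimes, according to the size of the discount rate.

The difficulty is that the prices supporting a steady state need not themselves grow at a constant rate. In [4] the passage to such prices is Proposition 6.9(iii). Two steps of its proof are omitted there; they appeal to the regularity of the value function and to viscosity solutions. The necessity half of the classification then takes three lemmas and nested block decompositions of the input matrix. The sufficiency half is left to the reader. We know of no other proof. The later papers [3, 5, 6] concern existence and optimality conditions in more general linear models.

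Our proof rests on two observations.

- The time averages of any supporting prices solve a fixed finite system of linear inequalities, up to an error that tends to zero. Such a system has an exact solution. This replaces the dynamic programming argument, and requires no bound on the individual prices.
- In the two regimes of decline, complementary slackness reduces the system to its first row and first column. One scalar identity, equation (10), then replaces the block decompositions.

The only outside results needed are the Perron–Frobenius theorem and the closedness of finitely generated cones.

Several ingredients are borrowed. From [4] we keep the division into cases by the growth rate, the use of transversality to show that idle goods are free, and the estimates and strategies built on the Perron vectors. Averaging current value prices is a known device in discrete time growth theory; to our recollection it goes back to Sutherland [15] (see also [11]). The verification argument is of Mangasarian's type [10]. In Appendix A we take almost everywhere limits of convex combinations, as is usual in utility maximization [8]; for a general existence theorem in growth theory see [1]. Appendix B uses duality by perturbation [2], and is related to Magill's convex programming approach to supporting prices [9].

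The paper is arranged as follows.

- Section 2 sets out the model.
- Section 3 states the existence theorem, proved in Appendix A.
- Section 4 proves the sufficient conditions for optimality and states the necessary ones, proved in Appendix B.
- Section 5 proves the classification, Theorem 5.4. Of the preceding theorems it uses only Theorem 4.1.

## 2 The Model

Quantities are row vectors and prices are column vectors, and $e_j$ is the $j$-th unit column. Inequalities between vectors, including strict ones, hold in every component. Relations between measurable functions hold almost everywhere.

### 2.1 The optimal control problem

The data are an $n\times n$ input matrix $A=(a_{ij})$, depreciation rates $\delta_x,\delta_z\ge0$ for employed and idle stocks, a discount rate $\rho\in\mathbb R$, and $\sigma>0$. Put $\delta=\delta_x-\delta_z$ and $B=I-\delta A$.

A path consists of locally absolutely continuous stocks $s$, and locally integrable intensities $x$ and consumption $c$. It is *admissible* from $\bar s=s(0)$ if

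$$\dot s=xB-\delta_zs-c\,e_1^T,\qquad x\ge0,\quad c\ge0,\quad xA\le s. \tag{1}$$

Its utility is

$$U(c)=\int_0^\infty e^{-\rho t}u(c(t))\,dt,$$

where $u(c)=c^{1-\sigma}/(1-\sigma)$ for $\sigma\ne1$ and $u(c)=\log c$ for $\sigma=1$. We read the integral as $\limsup_{T\to\infty}\int_0^T$. Under Assumptions 2.2, 2.3 and 2.7 below it is a Lebesgue integral with values in $[-\infty,\infty)$; see Appendix A.

**Definition 2.1** *The value $V(\bar s)$ is the supremum of $U$ over the paths admissible from $\bar s$. Such a path is optimal if its utility is finite and equal to $V(\bar s)$.*

The superdifferential $D^+V(s)$ is defined where $V(s)$ is finite. It consists of the vectors $v$ such that $V(s')\le V(s)+(s'-s)v$ for all $s'\ge0$. Extra stocks can be left idle, so $V$ is nondecreasing, and every such $v$ is nonnegative.

### 2.2 Assumptions

We keep the numbering of [4].

**Assumption 2.2** *$A$ is nonnegative and irreducible.*

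By the Perron–Frobenius theorem, the spectral radius $\lambda>0$ of $A$ is then a simple eigenvalue with positive eigenvectors. We write

$$Aw=\lambda w,\qquad \ell A=\lambda\ell,\qquad w_1=\ell_1=1.$$

In particular $a_{11}\le(Aw)_1=\lambda$.

**Assumption 2.3** $\Gamma:=\lambda^{-1}-\delta_x\ge0$.

**Assumption 2.4** $\delta\le0$.

**Assumption 2.5** $\bar s>0$.

**Assumption 2.6** $a_{11}>0$.

**Assumption 2.7** $\eta:=\rho-(1-\sigma)\Gamma>0$.

Assumption 2.2 is in force throughout. The others are named when needed.

## 3 Existence of optimal strategies

**Theorem 3.1** ([4, Theorem 3.1]) *Under Assumptions 2.2, 2.3 and 2.5, an optimal path exists if and only if $\eta>0$, and optimal consumption is then unique almost everywhere. When $\eta\le0$:*

*(a) if $\sigma<1$, or if $\sigma=1$ and $\Gamma>0$, some admissible path has utility $+\infty$;*

*(b) if $\sigma>1$, or if $\sigma=1$ and $\Gamma=0$, all admissible paths have utility $-\infty$.*

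**Proof.** See Appendix A. ∎

## 4 Optimality Conditions

Let $v$ (prices) be locally absolutely continuous and $q$ (rentals) locally integrable. The pair is a *support* of an admissible path if $q$ is locally bounded and

- **(P1)** $\dot v=(\rho+\delta_z)v-q$, $\quad q\ge0$, $\quad Bv\le Aq$;
- **(P2)** $v_1=c^{-\sigma}$;
- **(P3)** $xBv=xAq=sq$;
- **(P4)** $e^{-\rho t}s(t)v(t)\to0$ as $t\to\infty$;
- **(P5)** $v(t)\in D^+V(s(t))$.

These are conditions (30)–(36) of [4]. By (P5), every support has $v\ge0$.

For any admissible path and any pair satisfying (P1), the product rule gives

$$-\frac{d}{dt}\big(e^{-\rho t}sv\big)=e^{-\rho t}\big[cv_1+x(Aq-Bv)+(s-xA)q\big]. \tag{2}$$

The last two terms in the bracket are nonnegative, and (P3) says that they vanish. Hence (P1)–(P4) imply

$$s(t)v(t)=\int_t^\infty e^{-\rho(\tau-t)}cv_1\,d\tau=\int_t^\infty e^{-\rho(\tau-t)}c^{1-\sigma}\,d\tau. \tag{3}$$

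**Theorem 4.1** (Sufficient conditions) *Let $(s,x,c)$ be admissible, with $e^{-\rho t}u(c)$ integrable. If (P1)–(P4) hold with $v\ge0$, then the path is optimal and (P5) holds for every $t$.*

**Proof.** Let $(s',x',c')$ be admissible on $[t,\infty)$, from any stock $s'(t)$. Since $s'v\ge0$, identity (2) gives

$$\int_t^\infty e^{-\rho(\tau-t)}c'v_1\,d\tau\le s'(t)v(t).$$

By concavity and (P2), $u(c')\le u(c)+(c'-c)v_1$. Using (3), we obtain

$$\int_t^\infty e^{-\rho(\tau-t)}u(c')\,d\tau\le\int_t^\infty e^{-\rho(\tau-t)}u(c)\,d\tau+\big(s'(t)-s(t)\big)v(t).$$

The case $s'(t)=s(t)$ shows that the integral on the right equals $V(s(t))$. For $t=0$ this is optimality. The general case is then (P5). ∎

**Remark 4.2** Under Assumptions 2.2, 2.3 and 2.7 the integrability hypothesis follows from the others, so we recover [4, Theorem 5.1]. For $\sigma\ne1$ it follows from (3). For $\sigma=1$ we have $\rho>0$, and (P1) bounds $\log c=-\log v_1$ below by an affine function of $t$. The positive part of $e^{-\rho t}\log c$ is integrable by Appendix A. For steady states we will check integrability directly.

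**Theorem 4.3** (Necessary conditions, [4, Theorem 5.3]) *Under Assumptions 2.2, 2.3, 2.5, 2.6 and 2.7, every optimal path has a support.*

**Proof.** See Appendix B. ∎

## 5 Steady state solutions

### 5.1 Definitions and admissibility

**Definition 5.1** *A steady state is a solution of the differential equation in (1) with $x(t)=e^{gt}\xi$ and $c(t)=e^{gt}c_0$, where $g\in\mathbb R$, $\xi\ge0$ and $c_0>0$. It is price supported if it is admissible and has a support.*

The stocks need not be positive, and need not grow at the rate $g$. Set

$$\gamma=g+\delta_x,\qquad\theta=\rho+\delta_x+\sigma g,\qquad R=\rho+(1-\sigma)\delta_x.$$

The number $R$ depends only on the data, and

$$\theta-\sigma\gamma=R,\qquad\theta-\gamma=\rho-(1-\sigma)g. \tag{4}$$

Assumption 2.7 reads $R>(1-\sigma)/\lambda$. Set also

$$\beta=s(0)-\xi A,\qquad d=\xi(I-\gamma A)-c_0e_1^T.$$

By (1), the idle stocks $z=s-xA$ satisfy $\dot z=-\delta_zz+e^{gt}d$. Therefore

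$$s(t)=e^{gt}\xi A+z(t),\qquad z(t)=e^{-\delta_zt}\Big(\beta+d\int_0^te^{(\gamma-\delta)\tau}d\tau\Big). \tag{5}$$

A steady state is thus determined by $(g,c_0,\xi,\beta)$, and it is admissible exactly when $z\ge0$.

### 5.2 Price supports with constant growth rate

We use one fact about linear inequalities: *if a finite system $My\le b_k$ is solvable for each $k$, and $b_k\to b$, then $My\le b$ is solvable.* Indeed, the right-hand sides that admit a solution form the cone $\{My+r:y\in\mathbb R^n,\ r\ge0\}$. This cone is finitely generated, hence closed [14, Theorem 19.1]. An equation counts as two inequalities.

**Proposition 5.2** *Let Assumption 2.4 hold. A steady state is price supported if and only if some $y\ge0$ satisfies*

$$\beta\ge0,\qquad d\ge0,\qquad\beta y=dy=0, \tag{S1}$$

$$y\le\theta Ay,\qquad\xi(\theta Ay-y)=0,\qquad y_1=c_0^{-\sigma}. \tag{S2}$$

*In that case $\theta>\gamma$, and the solutions $y$ are exactly the vectors for which*

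$$v(t)=e^{-\sigma gt}y,\qquad q(t)=(\theta-\delta)v(t) \tag{6}$$

*is a support.*

**Proof.** *Sufficiency.* By (S1) and (5), $z\ge0$ and $zy=0$. The first row of $y\le\theta Ay$ gives $\theta>0$, so $q\ge0$ in (6). Since $Aq-Bv=\theta Av-v$, conditions (P1)–(P3) hold. Next,

$$0=dy=(\theta-\gamma)\,\xi Ay-c_0^{1-\sigma},$$

so $\theta>\gamma$. By (4), $e^{-\rho t}u(c)$ is integrable and $e^{-\rho t}sv=e^{-(\theta-\gamma)t}\xi Ay\to0$. Theorem 4.1 supplies (P5).

*Necessity.* Let $(v,q)$ be any support.

*Step 1: averaging.* Put $p(t)=e^{\sigma gt}v(t)\ge0$. By (P2), $p_1\equiv c_0^{-\sigma}$. By (P1) and (P3), the vector

$$e^{\sigma gt}(Aq-Bv)=\theta Ap-p-A\dot p$$

is nonnegative, and its product with $\xi$ is zero. The averages $y^k=\frac1k\int_0^kp\,dt$ therefore satisfy $y^k\ge0$, $y^k_1=c_0^{-\sigma}$, and

$$\theta Ay^k-y^k\ge-\frac{Ap(0)}k,\qquad\xi(\theta Ay^k-y^k)=\frac{\xi Ap(k)-\xi Ap(0)}k. \tag{7}$$

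Since $c$ is exponential, (3) gives $s(t)v(t)=e^{(1-\sigma)gt}s(0)v(0)$. Together with $xA\le s$ this yields

$$0\le\xi Ap(t)\le s(0)v(0). \tag{8}$$

So both right-hand sides in (7) tend to zero. The first row of the inequality in (7), for large $k$, shows that $\theta>0$.

*Step 2: idle goods are free.* Suppose $(\beta_j,d_j)\ne(0,0)$. By (5), the nonnegative function $e^{\delta_zt}z_j(t)$ is strictly monotone or a nonzero constant. It is therefore positive for all $t>0$, and (P3) gives $q_j=0$.

This excludes $j=1$, because $q_1=(\theta-\delta)v_1>0$. It also gives $v_j(t)=e^{(\rho+\delta_z)t}v_j(0)$, so

$$e^{-\rho t}s_j(t)v_j(t)=v_j(0)\,e^{\delta_zt}s_j(t).$$

The function $e^{\delta_zt}s_j(t)$ is positive for $t>0$. It is nondecreasing by (1), since $B\ge0$ and $j\ne1$. Thus (P4) forces $v_j\equiv0$. We have shown that $d_1=0$ and that $\beta y^k=dy^k=0$ for all $k$.

*Step 3: conclusion.* We have $\beta=z(0)\ge0$. If $\gamma>0$, the integral in (5) is unbounded, so $z\ge0$ implies $d\ge0$. If $\gamma\le0$, then $d_j\ge0$ for $j\ne1$ by definition, and $d_1=0$.

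The vectors $y^k$ thus satisfy the finite linear system consisting of $y\ge0$, (S1) and (S2), with errors in the right-hand sides that tend to zero. Hence the system has a solution.

Finally, if the support already has the form (6), then $y^k=y$ for all $k$, so $y$ itself is a solution. ∎

**Remark 5.3** Step 3 of the proof of [4, Proposition 6.9(iii)] takes $y=v(0)$ for an arbitrary support. This choice can fail. Let $n=3$, $a_{ii}=\frac12$, $a_{ij}=\frac14$ for $i\ne j$, $\delta_x=\delta_z=0$, $\sigma=1$ and $\rho=\frac12$. Take the steady state with $g=\frac12$, $c_0=1$ and $\beta=d=0$. With $w=(1,1,1)^T$ and $\omega=(0,1,-1)^T$, the pair

$$v=e^{-t/2}\big(w+\tfrac14e^{-3t}\omega\big),\qquad q=e^{-t/2}\big(w+e^{-3t}\omega\big)$$

satisfies $Aq=v$ and (P1)–(P4). It is a support by Theorem 4.1. But $\theta=1$, and $v(0)\le Av(0)$ fails in the second row.

### 5.3 The classification theorem

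Given $c_0>0$, let

$$Y(\theta)=\{y\ge0:\ y\le\theta Ay,\quad y_1=\theta(Ay)_1=c_0^{-\sigma}\}.$$

We shall refer to the conditions

$$\alpha\ge0,\qquad\beta\ge0,\qquad\alpha y=\alpha Ay=\beta y=0. \tag{9}$$

**Theorem 5.4** ([4, Theorem 6.11]) *Let Assumptions 2.2, 2.3, 2.4, 2.6 and 2.7 hold, and recall that $R=\rho+(1-\sigma)\delta_x$ and $s(0)=\xi A+\beta$.*

**1.** *If $R<\lambda^{-1}$, there is exactly one price supported steady state up to a positive factor. It is given by*

$$g=\frac{\lambda^{-1}-\delta_x-\rho}\sigma\in(-\delta_x,\ \lambda^{-1}-\delta_x),\qquad\xi=c_0e_1^T(I-\gamma A)^{-1}>0,\qquad s(t)=e^{gt}\xi A>0.$$

*It is supported by (6) with $y=c_0^{-\sigma}w>0$ and $q(0)=(\lambda^{-1}-\delta)y>0$.*

**2.** *If $\lambda^{-1}\le R\le a_{11}^{-1}$, a steady state is price supported if and only if*

$$g=-\delta_x,\qquad\xi=c_0e_1^T+\alpha,$$

*and (9) holds for some $y\in Y(R)$. These steady states form a cone of dimension at least $1$.*

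**3.** *If $R>a_{11}^{-1}$, a steady state is price supported if and only if*

$$g=\frac{a_{11}^{-1}-\delta_x-\rho}\sigma<-\delta_x,\qquad\xi=\frac{\sigma c_0}{\rho a_{11}-(1-\delta_xa_{11})(1-\sigma)}\,e_1^T+\alpha,$$

*and (9) holds for some $y\in Y(a_{11}^{-1})$. Those with $\alpha=0$ form a cone of dimension $n$, and the initial stocks of all of them form a cone of dimension $n$.*

*In cases 2 and 3, each such $y$ gives a support by (6), and the stock path is (5).*

The integral in (5) equals $(e^{(g+\delta_z)t}-1)/(g+\delta_z)$ if $g+\delta_z\neq0$, and $t$ otherwise. Substituting these values gives the four stock formulas displayed in [4].

**Proof.** *Necessity.* Take $y$ as in Proposition 5.2. Multiplying $y\le\theta Ay$ by $\ell$ gives $\theta\ge\lambda^{-1}$. Since $y_1>0$, (S1) gives $d_1=0$.

Suppose first that $\gamma>0$. The inequality $d\ge0$ reads $\xi\ge\gamma\xi A+c_0e_1^T$. Iterating it gives $\xi\ge c_0e_1^T(\gamma A)^k$ for every $k\ge0$, so $\xi>0$ by irreducibility. Now (S2) forces $y=\theta Ay$. Multiplying by $\ell$ gives $\theta=\lambda^{-1}$, and hence $y=c_0^{-\sigma}w>0$. Then (S1) forces $\beta=d=0$. Since $\gamma<\theta=\lambda^{-1}$, the matrix $I-\gamma A$ is invertible, and we obtain the formulas of case 1. By (4), $R=\lambda^{-1}-\sigma\gamma<\lambda^{-1}$.

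Suppose now that $\gamma\le0$, and put $\alpha=\xi-\xi_1e_1^T$. From $0\le\alpha\le d$ and (S1) we get $\alpha y=0$. From $0\le\alpha\le\xi$ and (S2) we get $\theta\alpha Ay=\alpha y=0$. So (9) holds.

In particular $(\alpha A)_1=0$, and the equation $d_1=0$ becomes

$$\xi_1(1-\gamma a_{11})=c_0.$$

Thus $\xi_1>0$, and (S2) gives $y_1=\theta(Ay)_1\ge\theta a_{11}y_1$. Therefore $y\in Y(\theta)$ and $\theta\le a_{11}^{-1}$. Moreover

$$dy=\xi_1y_1\Big(1-\frac\gamma\theta\Big)-c_0y_1=\xi_1y_1\,\gamma\Big(a_{11}-\frac1\theta\Big). \tag{10}$$

As $dy=0$, there are two possibilities.

- If $\gamma=0$, then $R=\theta\in[\lambda^{-1},a_{11}^{-1}]$ and $\xi_1=c_0$. This is case 2.
- If $\gamma<0$, then $\theta=a_{11}^{-1}$ and $R=a_{11}^{-1}-\sigma\gamma>a_{11}^{-1}$. Also $\sigma(1-\gamma a_{11})=\rho a_{11}-(1-\delta_xa_{11})(1-\sigma)$. This is case 3.

The three ranges of $R$ are disjoint, so in each range only the stated form can occur.

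*Sufficiency.* We check (S1) and (S2).

In case 1, $\theta=\lambda^{-1}$, and $\gamma=(\lambda^{-1}-R)/\sigma$ lies in $(0,\lambda^{-1})$ by Assumption 2.7. So $(I-\gamma A)^{-1}=\sum_{k\ge0}(\gamma A)^k$ is a positive matrix. Hence $\xi>0$, and $\xi A>0$ because $A$ has no zero column. We have $\beta=d=0$, and $y=c_0^{-\sigma}w$ satisfies $y=\theta Ay$.

In cases 2 and 3 we have $\gamma\le0$, $y\in Y(\theta)$, and $\xi=c_0(1-\gamma a_{11})^{-1}e_1^T+\alpha$. Together with (9), this gives (S2). Since $y_1>0$, (9) also gives $\alpha_1=(\alpha A)_1=0$, so $d_1=0$. The other components of $d$ are nonnegative because $\gamma\le0$. The computation (10) applies again, and gives $dy=0$ because $\gamma=0$ or $\theta=a_{11}^{-1}$.

*Existence and dimension in cases 2 and 3.* The conditions are invariant under multiplying $(c_0,\xi,\beta)$ by $\kappa>0$ and $y$ by $\kappa^{-\sigma}$, so they define cones.

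Let $\theta\in[\lambda^{-1},a_{11}^{-1}]$, and let $y$ move along the segment from $w$ to $e_1$. Throughout, $y_1=1$. The inequalities $y_j\le\theta(Ay)_j$ for $j\ne1$ hold at both ends, hence on the whole segment. Meanwhile $(Ay)_1$ moves from $\lambda$ to $a_{11}$, so it equals $1/\theta$ at some point. Multiplying that point by $c_0^{-\sigma}$ gives an element of $Y(\theta)$. Taking $\alpha=\beta=0$ yields a ray of price supported steady states.

In case 3, $Y(a_{11}^{-1})$ contains $c_0^{-\sigma}e_1$, while (9) always forces $\beta_1=0$. So the steady states with $\alpha=0$ are parametrized by $c_0>0$ and $\beta_2,\dots,\beta_n\ge0$. Since $a_{11}>0$, the initial stock is an injective linear function of these $n$ parameters. This proves both statements about dimension. ∎

**Remark 5.5** In case 3 we have specified what the "cone of dimension $n$" of [4] counts. If $a_{j1}=0$ for some $j$, then $\alpha_j\ge0$ is also free for $y=c_0^{-\sigma}e_1$. The family of all trajectories then has more than $n$ parameters.

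### 5.4 The real rate of profit

Along (6), every good with a positive price has the own rate of return $r=\rho+\sigma g=\theta-\delta_x$. The three regimes combine into one formula:

$$r+\delta_x=\min\big\{\max\{R,\lambda^{-1}\},\ a_{11}^{-1}\big\},\qquad g=\frac{r-\rho}\sigma.$$

The gross rate of profit is thus the point of $[\lambda^{-1},a_{11}^{-1}]$ nearest to $R$. The lower end is the return when every process operates. The upper end is the return on the first process when its other inputs are free.

## A Proof of the existence theorem

In both appendices Assumptions 2.2, 2.3 and 2.5 hold. For a row vector $h$ put $|h|=\max_j|h_j|/\ell_j$. Let $E$ be the Banach space of measurable functions $h:[0,\infty)\to\mathbb R^n$ with

$$\|h\|=\int_0^\infty e^{-\Gamma t}|h(t)|\,dt<\infty.$$

A path is *admissible with withdrawal $h\in E$* if it satisfies (1) with $h$ subtracted from the right-hand side of the differential equation. Nonzero withdrawals are needed only in Appendix B.

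**Lemma A.1** *(a) Every path admissible from $\bar s$ with withdrawal $h$ satisfies*

$$e^{-\Gamma t}s(t)w+\int_0^te^{-\Gamma\tau}c\,d\tau\le\bar sw+\|h\|\,\ell w,\qquad\lambda xw\le sw.$$

*(b) If $c\ge0$ and $\|ce_1^T+h\|\,\ell\le\bar s$, then $c$ is the consumption of such a path.*

**Proof.** (a) We have $\lambda xw=xAw\le sw$ and $Bw=(\Gamma+\delta_z)Aw$, where $\Gamma+\delta_z\ge0$. Hence $\dot sw\le\Gamma sw-c+|h|\,\ell w$. Multiply by $e^{-\Gamma t}$ and integrate.

(b) Put $m=|ce_1^T+h|$ and $k(t)=\int_t^\infty e^{\Gamma(t-\tau)}m(\tau)\,d\tau$, so that $\dot k=\Gamma k-m$. Take $x=k\ell/\lambda$. Then $z=s-xA=s-k\ell$ satisfies $z(0)\ge0$ and

$$\dot z+\delta_zz=m\ell-ce_1^T-h\ge0.$$

So $z\ge0$. ∎

**Proof of Theorem 3.1.** Write $f=e^{-\Gamma t}c$ and fix $\varepsilon>0$ with $\varepsilon\ell\le\bar s$. By the lemma, every admissible path has $\int f\le\bar sw$, and every $f\ge0$ with $\int f\le\varepsilon$ comes from an admissible path. Also

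$$e^{-\rho t}u(c)=\begin{cases}e^{-\eta t}u(f),&\sigma\ne1,\\ e^{-\eta t}\big(u(f)+\Gamma t\big),&\sigma=1.\end{cases} \tag{11}$$

*Let $\eta\le0$.*

- If $\sigma<1$, a small multiple of $f=(1+t)^{-1/(1-\sigma)}$ gives $U=+\infty$.
- If $\sigma=1$ and $\Gamma>0$, then $f=\varepsilon(1+t)^{-2}$ gives $U=+\infty$.
- If $\sigma>1$, every admissible $f$ is at most $1$ outside a set of finite measure. As $u<0$, this gives $U=-\infty$.
- If $\sigma=1$ and $\Gamma=0$, use $\log f\le f-1$. Since $f$ is integrable, $\int_0^Te^{-\eta t}f\,dt=o\big(\int_0^Te^{-\eta t}dt\big)$. This is clear for $\eta=0$, and follows by dominated convergence for $\eta<0$. So $U=-\infty$.

In none of these cases is there an optimal path.

*Let $\eta>0$.* Since $u(f)\le u(1)+f$, the positive part of (11) has a uniformly bounded integral. The choice $f=\varepsilon(1+t)^{-2}$ has finite utility. Hence $V(\bar s)$ is finite.

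Komlós's theorem [7], applied to each coordinate in turn, says that a sequence of $\mathbb R^m$-valued functions bounded in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere. Apply it to $e^{-\Gamma t}(x^k,c^k)$ along a maximizing sequence, with the measure $e^{-t}dt$. Lemma A.1(a) provides the bound. The means are admissible by linearity and maximizing by concavity. We may therefore assume that $(x^k,c^k)\to(x,c)$ almost everywhere. By Fatou's lemma, $\int f\le\bar sw$.

The stock generated by $(x,c)$ is

$$s(t)=e^{-\delta_zt}\bar s+\int_0^te^{-\delta_z(t-\tau)}(xB-ce_1^T)\,d\tau.$$

The $x^k$ are locally uniformly bounded by Lemma A.1(a). Dominated convergence for $x^k$ and Fatou's lemma for $c^k$ give $s\ge\limsup s^k\ge xA$. So the limit is admissible.

For $\kappa>0$, the function $b\mapsto u(b)-\kappa b$ is bounded above. Fatou's lemma therefore gives

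$$\limsup_k\int_0^\infty e^{-\eta t}\big(u(f^k)-\kappa f^k\big)\,dt\le\int_0^\infty e^{-\eta t}u(f)\,dt.$$

By (11), $U(c)\ge V(\bar s)-\kappa\,\bar sw$. Letting $\kappa\to0$ proves optimality. Strict concavity of $u$ gives uniqueness. ∎

## B Proof of the necessary conditions

**Proof of Theorem 4.3.** Let $(s,x,c)$ be optimal.

*Step 1: prices.* Let $W(h)$ be the supremum of $U$ over paths admissible from $\bar s$ with withdrawal $h$, with $\sup\emptyset=-\infty$. The function $W$ is concave, and $W<+\infty$ by Lemma A.1(a) and (11).

If $2\|h\|\,\ell\le\bar s$, Lemma A.1(b) gives a path from $\bar s/2$ with withdrawal $h$ and no consumption. Adding half the optimal path shows that $W(h)\ge U(c/2)>-\infty$.

A concave function on a normed space that is finite and bounded below near a point has a continuous linear supergradient there [2, Chapter I]. Since $E$ is a weighted $L^1$ space, we obtain a measurable, locally bounded $v$ with

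$$W(h)\le W(0)-\int_0^\infty e^{-\rho t}hv\,dt\qquad(h\in E). \tag{12}$$

For $h\le0$ we have $W(h)\ge W(0)$, so $v\ge0$.

*Step 2: (P2) and positivity of stocks.* Let $c'$ equal a rational $b>0$ on a bounded measurable set, and $c$ elsewhere. Then $(s,x,c')$ is admissible with withdrawal $(c-c')e_1^T$. As the set is arbitrary, (12) gives $u(b)-bv_1\le u(c)-cv_1$ almost everywhere, for all such $b$. Since $u'(0+)=\infty$, it follows that $c>0$ and $v_1=c^{-\sigma}$.

Put $K=a_{11}^{-1}+|\delta|+\delta_z$. For $j\ne1$, (1) gives $\dot s_j\ge-Ks_j$, so $s_j>0$. Since $a_{11}x_1\le s_1$, it also gives $\dot s_1\le Ks_1-c$. So $e^{-Kt}s_1$ is nonnegative and strictly decreasing on $[0,\infty)$, hence positive. Thus $s(t)>0$ for all $t$.

*Step 3: (P1).* Let $s'$ be locally absolutely continuous with $s'(0)=\bar s$, and let $x'\ge0$ be measurable with $x'A\le s'$. Put

$$h=(x'-x)B-\delta_z(s'-s)-(\dot s'-\dot s).$$

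If $h\in E$, then $(s',x',c)$ is admissible with withdrawal $h$. So $W(h)\ge W(0)$, and (12) gives

$$\int_0^\infty e^{-\rho t}hv\,dt\le0. \tag{13}$$

For a smooth row function $\phi$ with compact support in $(0,T)$, set

$$L(\phi)=\int_0^\infty e^{-\rho t}(\dot\phi+\delta_z\phi)v\,dt,\qquad m=\max_j\frac{\max(-\phi_j,0)}{s_j}.$$

For small $\varepsilon>0$ we may take $s'=s+\varepsilon\phi$ and $x'=(1-\varepsilon m)x$. Then (13) gives

$$L(\phi)\ge-\int_0^Te^{-\rho t}m\,xBv\,dt\ge-C_T\int_0^T|\phi|\,dt,$$

because $x$, $v$ and each $1/s_j$ are bounded on $[0,T]$.

Applying this to $\pm\phi$ shows that $L$ is bounded in the $L^1(0,T)$ norm for every $T$. So $L(\phi)=\int e^{-\rho t}\phi q\,dt$ for some locally bounded $q$. This says that $\dot v=(\rho+\delta_z)v-q$ in the sense of distributions. Hence $v$ has a locally Lipschitz representative on $[0,\infty)$, which we use from now on.

If $\phi\ge0$, then $m=0$ and $L(\phi)\ge0$. So $q\ge0$. For $\phi\ge0$ we may also take $x'=x+\phi$ and $s'=s+\phi A$. Then (13) reads $\int e^{-\rho t}\phi(Bv-Aq)\,dt\le0$. So $Bv\le Aq$.

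*Step 4: (P3)–(P5).* Take $x'=0$ and $s'(t)=\max(1-kt,0)\,\bar s$. Then $h=-\dot s'-\delta_zs'-ce_1^T$, which lies in $E$ by Lemma A.1(a). Letting $k\to\infty$ in (13) gives

$$\bar sv(0)\le\int_0^\infty e^{-\rho t}cv_1\,dt.$$

On the other hand, $e^{-\rho t}sv$ is nonnegative and nonincreasing by (2), and integrating (2) gives

$$\bar sv(0)=\lim_{t\to\infty}e^{-\rho t}sv+\int_0^\infty e^{-\rho t}\big[cv_1+x(Aq-Bv)+(s-xA)q\big]\,dt.$$

Every term on the right is nonnegative. Comparing the two displays, the limit and the last two terms in the bracket must vanish. These are (P4) and (P3). Theorem 4.1 gives (P5). ∎
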